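# Analysis of Changes in Causal Networks Whose Drivers Have No Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that compare cyclic causal networks through instrumental variables (IVs) require an IV for every driver. We show that, for locating changes, the IV is needed at the responder instead. Consider two linear networks on $p$ variables, $q$ of which have IVs, with arbitrary confounding and cohort-specific IV strengths. Suppose the baseline is dense, the coefficients are generic, and at least two variables without IVs have unchanged equations. Then no direct effect is identifiable in either network. Nevertheless, the changed edges into a responder with an IV are the unique sparsest explanation of the data if and only if a counting condition and a matching condition hold. Neither condition asks the drivers to have IVs. We also give a two-stage linear programming algorithm for sub-Gaussian data with independent IVs, under a diffuse relevance condition and a positivity condition on total effects. It finds every driver of a change, and it recovers the signed changed edges of each driver whose changed responders all have IVs. For a bounded number of changes and cohort sizes $n_0\ge n_1$, changes of order $(1+\sqrt{q/n_0})\sqrt{\log p/n_1}$ suffice. This order is minimax optimal when $q\gtrsim\log p$ and $\log(p-q)\asymp\log p$.

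## 1 Introduction

Gene regulatory networks contain feedback loops and are observed under unmeasured confounding. Structural models accommodate both, using genetic variants as IVs [3]. When several cohorts are available, the main scientific question is usually which regulations differ between them.

Ren and Zhang [12] and Zhou and Cai [18] developed methods for two cohorts. Jiang and Zhang [7] proposed NetANOVA for any number of cohorts and proved sign consistency for sparse networks. These methods estimate the networks along with their differences, so every driver needs its own IV. Assumption 1.e of [7] accordingly sets all effects of the other variables to zero, on the ground that they cannot be identified. The restriction is severe. In the lung data of [7], only 7,059 of 15,135 genes have an IV.

Existing theory does not remove the restriction for dense networks. Identifying a general cyclic model with confounding requires interventions on all variables [6], and with partial IV coverage even an edge between covered variables can be ambiguous [19]. Pfister and Peters [11] use fewer IVs than drivers, but the equation of interest must itself be sparse. Direct estimators of a difference allow dense networks, but they concern undirected graphs [17] or acyclic models without confounding [16, 5].

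We show that a difference can be learned even when the networks cannot be identified from unlimited data. There are three main results.

1. **An exact identification criterion** (Theorem 4.1). Take a generic dense baseline and generic changes, with at least two variables that have neither an IV nor a changed equation. We characterize when the changed edges into a responder with an IV are the unique sparsest explanation of the data. For a single changed edge into such a responder, three IVs in the whole network are necessary and sufficient, whatever $p$ is.
2. **A polynomial-time algorithm** (Theorem 4.2). Under Assumptions 1–4, it recovers changes whose drivers have no IV, with no sparsity imposed on the networks. A driver with a detectable change into a responder without an IV is flagged rather than resolved. For a bounded number of changes of fixed size, it needs $n_1\gtrsim\log p$ and $n_0n_1\gtrsim q\log p$.
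3. **A matching lower bound** (Theorem 4.3). Both sample size requirements are necessary for one changed edge, if $q\gtrsim\log p$ and $\log(p-q)\asymp\log p$.

Several ingredients come from earlier work. Zhao, Cai and Li [17] combined a resolvent identity with a Dantzig-type program [2] to compare precision matrices. Sample splitting against many-instrument bias appears in [1], and a square-root threshold in the number of IVs is known for a single effect [10]. Treating violations of exclusion as a nuisance of small $\ell_1$ norm follows [8]. Gene-by-environment designs [13] also cancel invariant pathways by comparing groups, although there the causal effect is held constant. Ambiguity from relabelling the equations of a cyclic model is familiar from [9].

Section 2 specifies the model, Section 3 gives the algorithm, and Section 4 states the theorems. Section 5 is a discussion. All proofs are in the appendices.

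## 2 A Structural Model with Incomplete Instruments

### 2.1 Model specification

Each cohort is compared with a baseline, so we describe one comparison. Label the baseline $0$ and the other cohort $1$. Cohort $k$ supplies $n_k$ independent copies of centered row vectors $(x,y)\in\mathbb R^q\times\mathbb R^p$ satisfying

$$y=y\Gamma^{(k)}+x\Phi^{(k)}+\epsilon. \tag{1}$$

The cohorts are independent. The entry $\Gamma^{(k)}_{ji}$ is the direct effect of driver $j$ on responder $i$. The variables in $\mathcal C=\{1,\dots,q\}$ have one IV each, and those in $\mathcal U=\{q+1,\dots,p\}$ have none.

**Assumption 1.** In each cohort: **a.** $\epsilon$ is independent of $x$, second moments are finite, and $\operatorname{Cov}(x)$ is nonsingular; **b.** $\Gamma^{(k)}$ has zero diagonal and $I-\Gamma^{(k)}$ is invertible; **c.** $\Phi^{(k)}=[\operatorname{diag}(\phi^{(k)}),\,0]$, with every $\phi^{(k)}_a\ne0$.

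The coordinates of $\epsilon$ may be arbitrarily dependent, and its law may differ between cohorts. Variables in $\mathcal U$ may drive any other variable.

### 2.2 A model for the difference

Define

$$T^{(k)}=(I-\Gamma^{(k)})^{-1},\qquad \pi^{(k)}=\Phi^{(k)}T^{(k)},\qquad \Delta=\Gamma^{(1)}-\Gamma^{(0)}.$$

The matrix $\pi^{(k)}$ is the regression coefficient of $y$ on $x$. Since $T^{(1)}=T^{(0)}+T^{(0)}\Delta T^{(1)}$,

$$\operatorname{diag}(\lambda)\,\pi^{(1)}=\pi^{(0)}(I+B^*),\qquad B^*=\Delta T^{(1)},\qquad \lambda_a=\phi_a^{(0)}/\phi_a^{(1)}. \tag{2}$$

To see why the roles of driver and responder reverse, suppose that $\lambda=1$ and only the edge $j\to i$ changes. Then

$$\pi^{(1)}-\pi^{(0)}=\Delta_{ji}\,\pi^{(0)}_{j}\,T^{(1)}_{i\cdot}.$$

The column factor $\pi^{(0)}_j$ points to the driver. It is observable for every $j$, because the IVs of other variables reach $j$ through the network. The row factor points to the responder. It is proportional to a row of $\pi^{(1)}$ when $i$ has an IV.

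### 2.3 Explanations and identifiability

An *explanation* is a pair of models that satisfies Assumption 1, with the same $\mathcal C$, and reproduces the distribution of the data in both cohorts. We write $\Delta'$ for its difference matrix.

Let $S_i=\{j:\Delta_{ji}\neq0\}$ be the set of changed drivers of $i$. Call $u\in\mathcal U$ *quiet* if $S_u=\emptyset$. For $Z\subseteq[p]$, let $\mu(Z)$ be the largest number of changed edges from $Z$ into $\mathcal U$ with distinct drivers and distinct responders. Put $r=\mu([p])$. These numbers are computable by bipartite matching.

## 3 Model Building and Interpretation

### 3.1 The algorithm

Let $s\ge1$ bound the number of changed edges, and suppose $n_0\ge n_1$. For a confidence parameter $t\ge\log p$, put

$$\psi=\Bigl(1+\sqrt{q/n_0}\Bigr)\sqrt{t/n_1},\qquad \eta=C_0\sqrt{t/n_1}.$$

The constants $C_0,\dots,C_3$ depend only on the bounds $M$ and $\kappa$ of Section 4.

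Write $P=\pi^{(0)}$ and $W=\pi^{(1)}$, and take the IVs to be independent and standardized. Split the baseline into three nearly equal parts and the other cohort into two. Averaging $x^Ty$ in each part gives independent estimates $\bar P,\tilde P,\hat P$ of $P$ and $\bar W,\hat W$ of $W$.

**The driver stage.** Only drivers of changed edges have nonzero rows in $B^*$. The diagonal entries of (2) express $\lambda$ through $B^*$, which lets us eliminate the unknown IV strengths. Let $P^\circ$ be $\bar P$ with all entries of absolute value at most $2\eta$ set to zero. Define the affine functions

$$\hat\lambda_a(B)=\frac{[P^\circ(I+B)]_{aa}}{\bar W_{aa}},\qquad F(B)=\hat P(I+B)-\operatorname{diag}(\hat\lambda(B))\hat W.$$

With $\|B\|_{1,\infty}=\sum_j\max_m|B_{jm}|$, solve

$$\hat B\in\arg\min\Bigl\{\|B\|_{1,\infty}:\ \|F(B)\|_{\max}\vee\|\tilde P^TF(B)\|_{\max}\le C_1s\psi\Bigr\}. \tag{3}$$

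**The responder stage.** Let $\hat R_{am}=\bar W_{am}/\bar W_{aa}$. For each $j$, solve over row vectors $\theta\in\mathbb R^q$

$$\min\Bigl\{\|\theta\|_1:\ \|\hat B_{j\cdot}-\theta\hat R\|_\infty\le C_2s^2\psi,\ \ \|\theta\|_1\le sM^2\Bigr\}. \tag{4}$$

**Algorithm 1** Recovery of changes with incomplete instruments

> **Input:** data from both cohorts, and $s,t,M,\kappa$.
>
> **Stage 1.** Compute $\hat B$ from (3).
>
> **Stage 2.** For $j=1,\dots,p$, in parallel:
> 1. Solve (4). If it is infeasible, flag $j$ and go to the next variable.
> 2. Let $\theta^\circ$ keep the $s$ entries of the solution that are largest in absolute value.
> 3. If $\|\hat B_{j\cdot}-\theta^\circ\hat R\|_\infty>C_3s^3\psi$, flag $j$. Otherwise set $\hat\Theta_{j\cdot}=(\theta^\circ,0)\in\mathbb R^p$.
>
> **Output:** the flagged variables and the rows $\hat\Theta_{j\cdot}$ of all others.

Both (3) and (4) are linear programs of polynomial size.

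### 3.2 The amplified change

The algorithm estimates the *amplified change*

$$\Theta_{ji}=\Delta_{ji}\,T^{(1)}_{ii}.$$

The factor $T^{(1)}_{ii}$ is the amplification that feedback gives to any input at $i$. It equals one if $i$ lies on no directed cycle of network 1. It is positive under the conditions of Theorem 4.2, so $\Theta$ and $\Delta$ then have the same signs and the same support.

## 4 Theoretical Analysis

We begin with identification. Fix the sets $S_1,\dots,S_p$. "Almost every" refers to Lebesgue measure on the off-diagonal entries of $\Gamma^{(0)}$ and the entries $\Delta_{ji}$, $j\in S_i$.

**Theorem 4.1.** *Suppose Assumption 1 holds and at least two variables are quiet. For almost every $(\Gamma^{(0)},\Delta)$, and for all IV strengths and disturbance laws, the following hold.*

1. *(Drivers) If $q\ge r+d+2$, every explanation with at most $d$ changed edges into each responder has the true set of changed drivers $\bigcup_iS_i$.*

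2. *(Edges) Let $i\in\mathcal C$ and $S_i\neq\emptyset$. Every explanation with at most $|S_i|$ changed edges into $i$ has exactly the true changed edges into $i$ if and only if both*
$$q\ge r+|S_i|+2 \tag{5}$$
*and*
$$\mu\bigl([p]\setminus(S_i\cup\{j\})\bigr)=\mu\bigl([p]\setminus\{j\}\bigr)\quad\text{for all }j\notin S_i\cup\{i\}. \tag{6}$$
*In that case all such explanations also have the true column $\Theta_i$.*

3. *(Responders without IVs) Let $l\in\mathcal U$ and $S_l\ne\emptyset$, and let $u\notin S_l$ be quiet. Some explanation redirects the changed edges into $l$ to $u$ and keeps all other changed edges.*

4. *(Individual networks) For every $j\ne m$ and either cohort $k$, we have $\Gamma^{(k)}_{jm}\neq0$. Yet some explanation with the true set of changed edges has no edge $j\to m$ in cohort $k$.*

Conditions (5) and (6) do not depend on whether the drivers have IVs. Condition (6) holds, for example, if no member of $S_i$ has a changed edge into $\mathcal U$. Changes into the other responders in $\mathcal C$ enter neither condition, so they can be arbitrarily numerous. For a single changed edge into $\mathcal C$, the criterion reduces to $q\ge3$.

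For finite samples we need quantitative conditions, with constants $M\ge1$, $\kappa>0$ and $\tau\geq 0$.

**Assumption 2.** In each cohort, the coordinates of $x$ are independent with unit variance. Every coordinate of $x$ and $y$ has sub-Gaussian norm at most $M$, and $1/M\le|\phi^{(k)}_a|\le M$. The matrix $\Delta$ has at most $s$ nonzero entries, and $\|\Delta\|_{\max}\vee\|T^{(1)}\|_{\max}\le M$.

**Assumption 3** (Diffuse relevance). For every $j\in[p]$ there is $v_j\in\mathbb R^q$ with

$$\|v_j\|_2\le1,\qquad \|v_j\|_\infty\le\tau,\qquad v_j^TP_j\ge\kappa,\qquad |v_j^TP_l|\le\tau\quad(l\ne j).$$

**Assumption 4** (Positivity). For all row vectors $z$, $\ zT^{(1)}z^T\ge\kappa\|z\|_2^2-\tau\|z\|_1^2$.

Assumption 3 says that each gene is correlated with some polygenic score that is only weakly correlated with any other single gene or variant. The score need not be known or estimable. It also need not be a valid IV, since its effects through all other genes may add up to a large amount.

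Assumption 4 holds with $\kappa=1/2$ and $\tau=0$ if $\|\Gamma^{(1)}\|_{\rm op}\le1$. Indeed, for $w=zT^{(1)}$ we have $2wz^T-\|z\|_2^2=\|w\|_2^2-\|w\Gamma^{(1)}\|_2^2\ge0$. Assumption 3 is typical of dense random networks.

**Proposition 4.1.** *Fix $0<\sigma\le1/5$ and $\alpha>0$. Let $\Gamma^{(0)}$ have independent $N(0,\sigma^2/p)$ off-diagonal entries, let $q\ge\alpha p$, and let $1/M\le|\phi_a^{(0)}|\le M$. With probability tending to one as $p\to\infty$, Assumption 3 holds with $\tau=C\sqrt{\log p/p}$, where $\kappa$ and $C$ depend only on $\sigma,\alpha,M$.*

**Theorem 4.2.** *There are constants $c,C,C_0,\dots,C_3$, depending only on $M$ and $\kappa$, with the following property. Suppose Assumptions 1–4 hold with $\tau\le c/s$, that $n_0\ge n_1$, and that $\delta=Cs^{7/2}\psi\le1$. Then, with probability at least $1-e^{-t}$:*

1. *(No false flags) Every flagged variable has a changed edge into $\mathcal U$.*
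2. *(Bounded errors) Every unflagged $j$ satisfies $\|\hat\Theta_{j\cdot}-\Theta_{j\cdot}\|_2\le\delta$.*
3. *(Sign consistency) Suppose $|\Theta_{ji}|>2\delta$ on all changed edges. Then the flagged variables are exactly those with a changed edge into $\mathcal U$. For every other $j$, keeping the entries of $\hat\Theta_{j\cdot}$ that exceed $\delta$ in absolute value recovers $\operatorname{sign}(\Delta_{j\cdot})$.*

In particular, if the changed responders all have IVs, part 3 recovers the entire signed differential network, even when none of its drivers has one. For $K$ cohorts that each satisfy the conditions against a common baseline, take $t=\log(Kp)$. All conclusions then hold simultaneously with probability at least $1-1/p$.

The factor $1+\sqrt{q/n_0}$ in $\psi$ cannot be removed.

**Theorem 4.3.** *There are absolute constants $M,\kappa,c,C,C'$ with the following property. Let $q\ge C'\log p$, $p-q\ge C'$, $n_0\ge n_1$, and*

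$$0<b\le c\min\Bigl\{1,\ \Bigl(1+\sqrt{q/n_0}\Bigr)\sqrt{\log(p-q)/n_1}\Bigr\}.$$

*For every estimator $\hat\jmath$ there is a Gaussian model satisfying Assumptions 1–4, with $s=1$ and $\tau=C\sqrt{\log p/q}$, such that:*

- *the only changed edge is $j\to q$ for some $j\in\mathcal U$, and $\Delta_{jq}=\Theta_{jq}=b$;*
- *$\mathbb P(\hat\jmath\neq j)\ge1/2$.*

After enlarging $C'$, this value of $\tau$ meets the requirement of Theorem 4.2. Hence, for bounded $s$, $q\gtrsim\log p$ and $\log(p-q)\asymp\log p$, the smallest recoverable change has order $\psi$ with $t=\log p$, whenever this quantity is small. With equal cohorts and changes of fixed size, the required sample size has order $\sqrt{q\log p}$. A baseline of size $q$ reduces the requirement on every other cohort to order $\log p$.

## 5 Discussion

Constructing a causal network and comparing two networks call for different instruments. For a generic dense network, missing IVs make every direct effect ambiguous. This ambiguity is largely shared by the cohorts, and Theorem 4.1 determines when it cancels in the comparison.

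Genes without an IV therefore need not be dropped as candidate drivers in a differential analysis. When IVs can be created experimentally, Theorem 4.1 favors placing them on the responders of interest. Theorems 4.2 and 4.3 also quantify the value of a large baseline cohort: it supplies information on the many weak, indirect IV effects that distinguish one driver from another.

## A List of Notations

| Symbol | Meaning |
|---|---|
| $A_j$, $A_{j\cdot}$, $A_{\mathcal U}$ | Column $j$, row $j$, and the columns indexed by $\mathcal U$ |
| $\lVert A\rVert_{\max}$, $\lVert A\rVert_{\rm op}$, $\lVert A\rVert_F$ | Largest absolute entry, operator norm, Frobenius norm |
| $\operatorname{col}(A)$ | Column space |
| $e_j$, $\mathbb R^S$ | Coordinate vector; vectors in $\mathbb R^p$ supported in $S$ |
| $v\circ w$ | Entrywise product |
| $a\lesssim b$ | $a\le Cb$, with $C$ depending only on $M$ and $\kappa$ |

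## B Detailed Theoretical Analysis

### B.1 The set of explanations

Put $A^{(k)}=I-\Gamma^{(k)}$ and $A=A^{(0)}$, so that $A^{(1)}=A-\Delta$. Define

$$\mathcal N=\operatorname{col}(A_{\mathcal U}),\qquad \mathcal N_i=\mathcal N+\operatorname{span}(A_i)\quad(i\in\mathcal C),\qquad \mathcal W=\operatorname{col}(\Delta_{\mathcal U}).$$

**Lemma B.1.** *Every explanation satisfies $\mathcal N+\operatorname{col}(\Delta'_{\mathcal U})=\mathcal N+\mathcal W$. For $i\in\mathcal C$ it also satisfies*

$$\Delta'_i=c_1\Delta_i+(c_0-c_1)A_i+w+\nu,\qquad w\in\mathcal W,\ \nu\in\mathcal N, \tag{7}$$

*where $c_k\ne0$ is the ratio of its IV strength at $i$ in cohort $k$ to the true strength.*

*Conversely, suppose $A_{iu}\neq0$ for a quiet $u$. Take any vector of the form (7) with $c_0c_1\neq0$ and with $i$-th coordinate zero. It equals $\Delta'_i$ for an explanation that keeps the true coefficients in all other equations.*

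*Proof.* Matrices $A'^{(k)}$ with unit diagonal define an explanation exactly when they are invertible and

$$\pi^{(k)}A'^{(k)}=[\operatorname{diag}(\phi'^{(k)}),0]$$

with nonzero strengths. This is necessary because the data determine $\pi^{(k)}$. It is sufficient because $\epsilon'=(y-x\pi^{(k)})A'^{(k)}$ is independent of $x$.

Let $N^{(k)}=\ker\pi^{(k)}=\operatorname{col}(A^{(k)}_{\mathcal U})$. The condition says that the columns of $A'^{(k)}_{\mathcal U}$ form a basis of $N^{(k)}$ and that

$$A'^{(k)}_i=c_kA_i^{(k)}+\nu_k,\qquad c_k\neq0,\ \nu_k\in N^{(k)},\ i\in\mathcal C. \tag{8}$$

Both $\mathcal N+\operatorname{col}(\Delta'_{\mathcal U})$ and $\mathcal N+\mathcal W$ therefore equal $N^{(0)}+N^{(1)}$. Subtracting (8) for $k=1$ from (8) for $k=0$ gives (7).

For the converse, write $w+\nu=\nu_0-\nu_1$ with $\nu_k\in N^{(k)}$, and define two columns by (8). Their $i$-th coordinates agree. Since $A_u\in N^{(0)}\cap N^{(1)}$, we may add the same multiple of $A_u$ to both so that this coordinate becomes one. ∎

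**Lemma B.2.** *Fix $i\in\mathcal C$ and a subspace $V\subseteq\mathbb R^p$. For almost every $A$, we have $V\cap\mathcal N_i=\{0\}$ if $\dim V\le q-1$, and $V+\mathcal N_i=\mathbb R^p$ if $\dim V\ge q-1$.*

*Proof.* It suffices to treat $\dim V=q-1$. Form the determinant of a basis of $V$ together with $p-q+1$ free columns. It is a nonzero polynomial that is linear in each free column. By homogeneity, it stays nonzero when one coordinate of each free column is set to one. ∎

By Fubini's theorem, Lemma B.2 applies simultaneously to finitely many subspaces that depend only on $\Delta$. We also use the following fact [4]. If the nonzero entries of a matrix are free parameters, its rank is almost everywhere the size of a maximum matching in its pattern. Thus the rows of $\Delta_{\mathcal U}$ indexed by $Z$ have rank $\mu(Z)$, and $\dim\mathcal W=r$.

### B.2 Finite-sample bounds

Assume the conditions of Theorem 4.2. The constants are chosen in the order $C_0,C_1,C_2,C_3,C$. Since $\delta\le1$, a large $C$ makes $s\eta$ and $t/n_1$ as small as needed.

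For small $c$, Assumption 4 gives $T^{(1)}_{ii}\ge\kappa/2$, so $|W_{aa}|\ge\kappa/(2M)$. Assumption 2 gives

$$\|P_j\|_2\vee\|W_j\|_2\lesssim1,\qquad \|\lambda\|_\infty\le M^2,\qquad \|B^*\|_{1,\infty}\le sM^2.$$

The first bound holds because $\|\pi_j^{(k)}\|_2^2\le\operatorname{Var}(y_j)$. Write $\lambda^\circ=\hat\lambda(B^*)$.

**Lemma B.3.** *With probability at least $1-e^{-t}$, the following hold for all $j$.*

1. *All five estimates have entrywise error at most $\eta$.*
2. *$\|P_j^\circ\|_2\lesssim1$, $\|P^\circ_j\|_1\lesssim1/\eta$, and $\|\lambda^\circ-\lambda\|_\infty\lesssim s\eta$.*
3. *$\|\tilde P_j\|_2\lesssim1+\sqrt{q/n_0}$.*
4. *The matrices $\tilde P^T(\hat P-P)$, $(\tilde P-P)^TP$ and $\tilde P^T\operatorname{diag}(\lambda^\circ)(\hat W-W)$ have entries $\lesssim\psi$ in absolute value.*

*Proof.* For fixed $v\in\mathbb R^q$, the variable $(xv)y_j$ has sub-exponential norm $\lesssim\|v\|_2$. Let $\check\pi$ be any of the five estimates, based on $n$ observations, and let $\pi$ be its target. Bernstein's inequality [15] gives

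$$|v^T(\check\pi_j-\pi_j)|\lesssim\|v\|_2\sqrt{t/n} \tag{9}$$

with failure probability at most $e^{-10t}$. Coordinate vectors give part 1 for large $C_0$.

On that event, $\|P^\circ-P\|_{\max}\le3\eta$ and

$$|P^\circ_{aj}|\le2|P_{aj}|\,\mathbf 1\{|P_{aj}|>\eta\}.$$

Hence $\|P_j^\circ\|_2\le2\|P_j\|_2$ and $\|P_j^\circ\|_1\le2\|P_j\|_2^2/\eta$. By (2), $\lambda_a=[P(I+B^*)]_{aa}/W_{aa}$. In $\lambda_a^\circ$ the numerator changes by $\lesssim s\eta$ and the denominator by at most $\eta$. This proves part 2.

Let $X,Y$ be the data matrices defining $\tilde P$, with $n\asymp n_0$ rows. Each of the standard bounds $\|X\|_{\rm op}\lesssim\sqrt n+\sqrt q$ and $\|Y_j\|_2\lesssim\sqrt n$ fails with probability at most $2e^{-n}$ [15]. Part 3 follows from $\tilde P_j=X^TY_j/n$.

For part 4, apply (9) with $v=\tilde P_l$, $v=P_l$ and $v=\lambda^\circ\circ\tilde P_l$, respectively. In each case $v$ is independent of the sample part being averaged, so we may condition on it. A union bound finishes the proof. ∎

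**Lemma B.4.** *On the event of Lemma B.3, $\|\hat B-B^*\|_{\max}\lesssim s^2\psi$.*

*Proof.* By (2),

$$F(B^*)=(\hat P-P)(I+B^*)-\operatorname{diag}(\lambda^\circ)(\hat W-W)-\operatorname{diag}(\lambda^\circ-\lambda)W.$$

Its entries are $\lesssim s\eta$. After multiplication by $\tilde P^T$, the first two terms have entries $\lesssim s\psi$ by part 4 of Lemma B.3. So does the third, by parts 2 and 3 and the Cauchy–Schwarz inequality. Thus $B^*$ is feasible in (3) for large $C_1$.

Put $E=\hat B-B^*$, $L=\|E\|_{1,\infty}$ and $g=\|E\|_{\max}$. We have $\|\hat B\|_{1,\infty}\le\|B^*\|_{1,\infty}$. Hence the rows outside the row support of $B^*$ contribute no more to $L$ than the at most $s$ rows inside it. Therefore

$$L\le2sg,\qquad L\le2sM^2. \tag{10}$$

Let $h=\hat\lambda(\hat B)-\lambda^\circ$. Then $|h_a|\lesssim\sum_j|P^\circ_{aj}|\,\|E_{j\cdot}\|_\infty$, so

$$\|h\|_2\lesssim L,\qquad \|h\|_1\lesssim L/\eta.$$

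Choose a column $m$ with $\|E_m\|_\infty=g$, and set

$$f=PE_m-h\circ W_m,\qquad \hat f=\hat PE_m-h\circ\hat W_m.$$

The vector $\hat f$ is column $m$ of $F(\hat B)-F(B^*)$. Hence $\|\hat f\|_\infty\vee\|\tilde P^T\hat f\|_\infty\lesssim s\psi$. Moreover $\|f-\hat f\|_\infty\lesssim\eta L$, and for each $j$,

$$\begin{aligned}|P_j^Tf-\tilde P_j^T\hat f|&\le\|P^TP-\tilde P^T\hat P\|_{\max}L+\sum_a|h_a|\bigl(\eta|P_{aj}|+\eta|W_{am}|+\eta^2\bigr)\\&\lesssim\psi L+\eta\|h\|_2+\eta^2\|h\|_1\ \lesssim\ \psi L.\end{aligned}$$

By (10), $\|f\|_\infty\vee\|P^Tf\|_\infty\lesssim s\psi$. Also $\|E_m\|_1+\|h\circ W_m\|_1\lesssim L\le2sg$. It follows that

$$\|f\|_2^2=E_m^TP^Tf-(h\circ W_m)^Tf\lesssim s^2\psi g.$$

Now choose $j$ with $|E_{jm}|=g$. Assumption 3 and $\tau\le c/s$ give, for small $c$,

$$\|f\|_2\ge|v_j^Tf|\ge\kappa g-\tau\bigl(\|E_m\|_1+\|h\circ W_m\|_1\bigr)\ge\kappa g/2.$$

The last two displays yield $g\lesssim s^2\psi$. ∎

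Define $U_{im}=T^{(1)}_{im}/T^{(1)}_{ii}$, and let $R$ be the first $q$ rows of $U$. Then $B^*=\Theta U$ and $R_{am}=W_{am}/W_{aa}$. On the event of Lemma B.3, $\|\hat R-R\|_{\max}\lesssim\eta$ and $\|\hat R\|_{\max}\lesssim1$.

**Lemma B.5.** *If $\|z\|_1\le2\sqrt s\|z\|_2$, then $\|z\|_2\lesssim\sqrt s\,\|zU\|_\infty$.*

*Proof.* Put $z'_i=z_i/T^{(1)}_{ii}$. Then $zU=z'T^{(1)}$, $\|z'\|_2\asymp\|z\|_2$ and $\|z'\|_1\lesssim\sqrt s\|z'\|_2$. For small $c$, Assumption 4 gives

$$\tfrac\kappa2\|z'\|_2^2\le z'T^{(1)}z'^T\le\|zU\|_\infty\|z'\|_1,$$

and the claim follows. ∎

## C Proofs of the Theorems in the Main Text

### C.1 Proof of Theorem 4.1

Almost everywhere, all entries of $A$ and $A^{(1)}$ are nonzero, so the converse in Lemma B.1 applies.

**Part 1.** Let $i\in\mathcal C$, and let $S'$ be the support of $\Delta'_i$. The space $\mathbb R^{S'}+\mathcal W+\operatorname{span}(\Delta_i)$ has dimension at most $d+r+1\le q-1$. By Lemma B.2 it meets $\mathcal N_i$ only at zero. Hence (7) reduces to

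$$\Delta'_i=c_1\Delta_i+w,\qquad c_1\ne0,\ w\in\mathcal W. \tag{11}$$

For $l\in\mathcal U$, Lemma B.1 gives $\Delta'_l\in\mathcal W+\mathcal N$. The same dimension count gives $\Delta'_l\in\mathcal W$. Since $\mathcal W\cap\mathcal N=\{0\}$, the first identity of Lemma B.1 now yields $\operatorname{col}(\Delta'_{\mathcal U})=\mathcal W$. Together with (11), this shows $\operatorname{col}(\Delta')=\operatorname{col}(\Delta)$. Matrices with the same column space have the same set of nonzero rows.

**Part 2.** Call $w\in\mathcal W$ a *masking vector* if $w_{S_i}\ne0$ and $w$ is supported in $S_i\cup\{j\}$ for some $j\notin S_i\cup\{i\}$. For a given $j$, such a vector exists exactly when adding the rows $S_i$ of $\Delta_{\mathcal U}$ to the rows $[p]\setminus(S_i\cup\{j\})$ increases the rank. So (6) says that no masking vector exists.

*Sufficiency.* Assume (5) and (6), and let $\Delta'_i$ have at most $|S_i|$ nonzero entries. The derivation of (11) used only column $i$, so it applies with $d=|S_i|$. Put

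$$Z=\{j\in S_i:\Delta'_{ji}=0\},\qquad O=\operatorname{supp}(\Delta'_i)\setminus S_i.$$

Then $|O|\le|Z|$ and $i\notin O$. The vector $w$ in (11) belongs to $\mathcal W_O=\mathcal W\cap\mathbb R^{S_i\cup O}$.

Suppose $Z\neq\emptyset$. Then $(\Delta_i)_Z=-w_Z/c_1$ lies in the projection of $\mathcal W_O$ onto the coordinates $Z$. That projection does not depend on $\Delta_i$, and there are finitely many pairs $(Z,O)$. So, outside a null set, the projection is all of $\mathbb R^Z$.

Choose a $|Z|$-dimensional subspace of $\mathcal W_O$ on which the projection is injective. It contains a nonzero vector that vanishes on all but at most one element of $O$, because this imposes at most $|Z|-1$ linear conditions. By (5), some index lies outside $S_i\cup\{i\}$. The vector is therefore a masking vector, contradicting (6).

Hence $Z=O=\emptyset$, and $w$ is supported in $S_i$. If it were nonzero it would be a masking vector. Thus $\Delta'_i=c_1\Delta_i$. Finally, $\pi^{(1)}_{ii}=\phi^{(1)}_iT^{(1)}_{ii}$ is determined by the data. The explanation multiplies $\phi_i^{(1)}$ by $c_1$, so it divides $T^{(1)}_{ii}$ by $c_1$ and preserves $\Theta_i$.

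*Necessity of (6).* If $w$ is a masking vector, add to $\Delta_i$ a multiple of $w$ that cancels one entry in $S_i$. At most one new entry appears, and coordinate $i$ stays zero. Lemma B.1 with $c_0=c_1=1$ turns this vector into an explanation. It has at most $|S_i|$ changed edges into $i$ and omits a true one.

*Necessity of (5).* Suppose $q\le r+|S_i|+1$, and fix $j_0\in S_i$. Since $p-2\ge q-1$, there is a set $S'\subseteq[p]\setminus\{i,j_0\}$, depending only on $\Delta_{\mathcal U}$, with

$$|S'|=\max(0,q-1-r)\le|S_i|,\qquad \dim(\mathbb R^{S'}+\mathcal W)\ge q-1.$$

By Lemma B.2, $\mathbb R^{S'}+\mathcal W+\mathcal N_i=\mathbb R^p$. So there is a linear functional $\omega$, depending only on $(A,\Delta_{\mathcal U})$, such that

$$z+\omega(z)A_i\in\mathbb R^{S'}+\mathcal W+\mathcal N\qquad\text{for every }z\in\mathbb R^p.$$

Taking $z=\Delta_i$ gives a vector of the form (7) supported in $S'$, with $c_1=1$ and $c_0=1+\omega(\Delta_i)$. Since $\omega$ is linear, $c_0\neq0$ for almost every $\Delta_i$. Lemma B.1 supplies an explanation that omits $j_0\to i$.

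**Part 3.** In both cohorts, replace column $u$ of $A^{(k)}$ by $A^{(k)}_l/A_{ul}$, and column $l$ by $A_u/A_{lu}$. The diagonal is still one, because $u\notin S_l$ gives $A^{(1)}_{ul}=A_{ul}$. The columns in $\mathcal U$ still form a basis of $\ker\pi^{(k)}$, so this is an explanation. It has $\Delta'_u=\Delta_l/A_{ul}$ and $\Delta'_l=0$.

**Part 4.** Choose a quiet $u\ne m$, and put $z=-A^{(k)}_{jm}/A_{ju}$. Almost everywhere, $1+zA_{mu}\ne0$. In each cohort $k'$, replace column $m$ by

$$\frac{A^{(k')}_m+zA_u}{1+zA_{mu}}.$$

This is an explanation, by the characterization in the proof of Lemma B.1. It multiplies $\Delta_m$ by a nonzero number and makes entry $(j,m)$ vanish in cohort $k$. ∎

### C.2 Proof of Proposition 4.1

Let $\Gamma'$ be the Frobenius projection of $\Gamma^{(0)}$ onto $\{\Gamma:\|\Gamma\|_{\rm op}\le1/2\}$. Since $\|\Gamma^{(0)}\|_{\rm op}\le2\sigma+o_P(1)$, the two matrices agree with probability tending to one. Put

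$$T=(I-\Gamma')^{-1},\qquad g_{jl}=\sum_{a\in\mathcal C\setminus\{j\}}T_{aj}T_{al}.$$

Each $T_{al}$ and each $g_{jl}$ is a Lipschitz function of $\Gamma^{(0)}$ in Frobenius norm, with an absolute Lipschitz constant. By Gaussian concentration, all of them are within $O(\sqrt{\log p/p})$ of their means with probability tending to one.

The law of $T$ is invariant under conjugation by diagonal sign matrices and by permutation matrices. The first invariance gives $\mathbb ET_{al}=0$ for $a\neq l$ and $\mathbb Eg_{jl}=0$ for $j\neq l$. The second gives

$$\mathbb Eg_{jj}\ge\frac{q-1}{p-1}\,\mathbb E\sum_{a\ne j}T_{aj}^2.$$

We have $(I-\Gamma'_{-j,-j})T_{-j,j}=T_{jj}\Gamma'_{-j,j}$ and $T_{jj}\ge1/2$. Hence $\|T_{-j,j}\|_2\ge\|\Gamma'_{-j,j}\|_2/3$, and $\mathbb Eg_{jj}$ is at least a constant multiple of $\alpha\sigma^2$ for large $p$.

Take the vector with entries $T_{aj}/\phi_a^{(0)}$ for $a\in\mathcal C\setminus\{j\}$ and zero otherwise. Its norm lies between $\sqrt{g_{jj}}/M$ and $2M$, and its inner product with $P_l$ is $g_{jl}$. Normalizing it gives $v_j$. ∎

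### C.3 Proof of Theorem 4.2

Work on the event of Lemma B.3.

**Part 1.** Suppose $j$ has no changed edge into $\mathcal U$. Then $\Theta_{j\cdot}=(\theta^*,0)$, where $\theta^*$ is $s$-sparse, $\|\theta^*\|_1\le sM^2$ and $B^*_{j\cdot}=\theta^*R$. By Lemma B.4, $\theta^*$ is feasible in (4) for large $C_2$.

Let $\hat\theta$ be the solution and $z=\hat\theta-\theta^*$. Minimality gives $\|z\|_1\le2\sqrt s\|z\|_2$, and feasibility gives $\|zR\|_\infty\lesssim s^2\psi$. Lemma B.5, applied to $(z,0)$, yields $\|z\|_1\lesssim s^3\psi$.

Since $\theta^\circ$ is a best $s$-term approximation of $\hat\theta$, we have $\|\theta^\circ-\hat\theta\|_1\le\|z\|_1$. Thus $\|\hat B_{j\cdot}-\theta^\circ\hat R\|_\infty\lesssim s^3\psi$, and $j$ is not flagged if $C_3$ is large.

**Part 2.** Let $j$ be any unflagged variable. The vector $z=\hat\Theta_{j\cdot}-\Theta_{j\cdot}$ is $2s$-sparse, and

$$\|zU\|_\infty\le\|\theta^\circ(R-\hat R)\|_\infty+\|\theta^\circ\hat R-\hat B_{j\cdot}\|_\infty+\|\hat B-B^*\|_{\max}\lesssim s^3\psi.$$

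Lemma B.5 gives $\|z\|_2\lesssim s^{7/2}\psi$, which is at most $\delta$ for large $C$.

**Part 3.** An unflagged row of $\hat\Theta$ vanishes on $\mathcal U$. By part 2, its driver has no changed edge into $\mathcal U$ with amplified change above $\delta$. Together with part 1, this identifies the flagged set. In an unflagged row, zero entries are estimated by values of magnitude at most $\delta$. Nonzero entries are estimated with the correct sign and magnitude above $\delta$. Finally, $\operatorname{sign}(\Theta)=\operatorname{sign}(\Delta)$ because $T^{(1)}_{ii}>0$. ∎

### C.4 Proof of Theorem 4.3

**A random baseline.** Let $a=1/100$. Let $G$ be a $q\times p$ matrix whose last row is zero and whose other entries are independent $N(0,a^2/(q-1))$. For large $C'$, standard Gaussian bounds show that the following event has probability at least $0.9$:

$$\|G_{\mathcal C}\|_{\rm op}\le3a,\qquad \frac a2\le\|G_l\|_2\le2a\ \text{ for all } l,\qquad \|G\|_{\max}\vee\max_{l\ne m}|G_l^TG_m|=O\Bigl(\sqrt{\tfrac{\log p}{q}}\Bigr).$$

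On this event, let $H=(I+G_{\mathcal C})^{-1}$ and $D=\operatorname{diag}(H_{11},\dots,H_{qq})$. Define

$$T^{(0)}=\begin{pmatrix}D(I+G_{\mathcal C})&DG_{\mathcal U}\\0&I\end{pmatrix},\qquad \Phi^{(0)}=\Phi^{(1)}=[D^{-1},0].$$

The inverse of $T^{(0)}$ has diagonal blocks $HD^{-1}$ and $I$. It thus has unit diagonal and defines $\Gamma^{(0)}$. The reduced form is $P=[I,0]+G$, and row $q$ of $T^{(0)}$ is $e_q^T$.

**The change.** For $j\in\mathcal U$, take $\Delta=be_je_q^T$. Then

$$T^{(1)}=T^{(0)}+bT^{(0)}_je_q^T,\qquad W=P+bG_je_q^T,\qquad T_{qq}^{(1)}=1.$$

Let $x\sim N(0,I_q)$ and $y=x\pi^{(k)}+\xi$, with $\xi$ independent of $x$. All coordinates of $\xi$ are independent standard normals, except that in cohort 1

$$\xi_q=-ba^2\xi_j+\sigma\zeta,\qquad \sigma^2=1-b^2a^2-b^2a^4\ge\tfrac12,$$

where $\zeta$ is an independent standard normal. The structural disturbance is $\epsilon=\xi(I-\Gamma^{(k)})$.

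Assumptions 1 and 2 hold with an absolute $M$. Assumption 3 holds with $v_l=G_l/\|G_l\|_2$ and $\kappa=a/4$. For $b\le1/4$, the matrix $T^{(1)}-I$ is the sum of a matrix of operator norm at most $1/2$ and a matrix with entries $O(\sqrt{\log p/q})$. This gives Assumption 4.

**The information about $j$.** The sampling rule above is defined for every $G$. Let $Q_j$ be the joint law of the data and $G_{\mathcal C}$, with $G$ drawn from its unconditioned Gaussian law. Replace the observed column $Y^{(1)}_q$ by the equivalent statistic

$$w=Y_q^{(1)}-X^{(1)}P_q=bX^{(1)}G_j-ba^2\xi^{(1)}_j+\sigma\zeta\in\mathbb R^{n_1}.$$

The law of everything other than $w$ does not depend on $j$. Let $Q_0$ combine that law with an independent $w\sim N(0,I)$.

Conditioning on $(X^{(1)},G_j,\xi_j^{(1)})$ and using convexity of relative entropy gives a first bound:

$$\operatorname{KL}(Q_j\|Q_0)\le\frac{n_1}2\bigl(b^2a^2+b^2a^4+\sigma^2-1-\log\sigma^2\bigr)\le b^2n_1. \tag{12}$$

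For a second bound, let $X_*$ stack the first $q-1$ IV columns of both cohorts, and let $Y_j$ stack variable $j$. Put $J=X_*X_*^T/(q-1)-I$. Write $J_1$ for its cohort-1 rows and $J_{11}$ for its cohort-1 diagonal block.

Given the rest of the data, the law of $w$ depends only on $X_*$ and $Y_j$. Given $X_*$, the pair $(w,Y_j)$ is centered Gaussian, with

$$\operatorname{Cov}(Y_j)\succeq I,\qquad \operatorname{Cov}(w,Y_j)=ba^2J_1,\qquad \Sigma:=\operatorname{Cov}(w)=I+b^2a^2J_{11}.$$

Let $\Sigma'$ be the covariance of $w$ after conditioning also on $Y_j$. Then $\Sigma\succeq\Sigma'\succeq I/2$ and $\operatorname{tr}(\Sigma-\Sigma')\le b^2a^4\|J_1\|_F^2$. Averaged over $Y_j$, the conditional relative entropy equals

$$\tfrac12\bigl(\operatorname{tr}\Sigma-n_1-\log\det\Sigma'\bigr)\le\tfrac12\|\Sigma-I\|_F^2+\operatorname{tr}(\Sigma-\Sigma')\le b^2\|J_1\|_F^2.$$

Here we used $z-1-\log z\le(z-1)^2$ for $z\ge1/2$, and $\log\det\Sigma-\log\det\Sigma'\le2\operatorname{tr}(\Sigma-\Sigma')$. Also

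$$\mathbb E\|J_1\|_F^2=\frac{n_1(n_0+n_1+1)}{q-1}\le\frac{6n_0n_1}q.$$

Combining this with (12) and the bound on $b$,

$$\operatorname{KL}(Q_j\|Q_0)\le6b^2n_1\min(1,n_0/q)\le24c^2\log(p-q).$$

**Conclusion.** Draw $j$ uniformly from $\mathcal U$. Fano's inequality [14] bounds the error probability of any estimator below by

$$1-\frac{\max_j\operatorname{KL}(Q_j\|Q_0)+\log2}{\log(p-q)}.$$

This is at least $0.6$ for small $c$ and large $C'$. The excluded values of $G$ have probability at most $0.1$. Hence some admissible $G$ and some $j$ give an error probability of at least $1/2$. ∎

## D Limitations

Theorem 4.1 concerns two cohorts and a generic dense baseline, and it treats the sparsest explanation as the target. Its negative statements allow every model satisfying Assumption 1. Additional knowledge, such as bounds on the coefficients or further cohorts, may exclude some competing explanations.

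Theorem 4.2 needs known bounds $s,M,\kappa$, and we do not claim that its dependence on $s$ is optimal. It leaves the edges of flagged drivers unresolved, although Theorem 4.1 identifies some of them generically. Assumption 3 is designed for diffuse genetic effects and generally fails for the sparse networks treated in [7]. If the IV strengths are known to agree across cohorts, one can replace $\hat\lambda(B)$ by $1$. Then $h=0$ in Lemma B.4, and the requirement $\|v_j\|_\infty\le\tau$ can be dropped.

The results are theoretical. We have not evaluated the algorithm on simulated or real data.
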